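# Deflected relaxation steps with an underestimated optimal value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the Camerini–Fratta–Maffioli subgradient method with unit relaxation parameter behaves, in the worst case, when the optimal value is replaced by a fixed underestimate. For Lipschitz convex functions and a small relative error $\rho$ in the estimate, the best relative accuracy ever reached is $\rho/(1-2\lambda)$ if the deflection parameter $\lambda$ is less than $1/2$. It is of order $\rho^{1/3}$ if $\lambda=1/2$, and of order $1/\sqrt{\ln(1/\rho)}$ if $1/2<\lambda<2$. These orders are attained by piecewise linear functions of at most five variables. For $\lambda=1$, which is optimal for a single step, we find the sharp constant over all dimensions. We also show that the worst-case error of the optimal relaxation method, which keeps all subgradients, does not tend to zero with $\rho$. One added constraint restores the classical guarantee.

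*Keywords:* Subgradient optimization; Relaxation methods; Target values; Worst-case analysis

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz, with minimum value $f^*$ attained within distance $R$ of the starting point $x_1$. The relaxation step of Polyak [12] requires $f^*$. In Lagrangian relaxation one usually has only a *target* $\bar f=f^*-\delta$ with $\delta>0$. For the plain subgradient method the loss is small, since that method still gives

$$\inf_k f(x_k)-f^*\le\delta ; \tag{1}$$

see [1,12]. We call the left-hand side the *record error*.

Brännlund [2] asked which combination of past subgradients, and which steplength, maximize the guaranteed decrease of the distance to the optimum when $f^*$ is known. With all subgradients available, the answer is to project onto the level set of the cutting-plane model. This is the *optimal relaxation method*. With only the new subgradient and the last direction available, the answer is the case $\lambda=\gamma=1$ of the method of Camerini, Fratta and Maffioli [3].

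Here we ask how much of (1) survives this optimization. With a target in place of $f^*$, the method of [3] reads

$$x_{k+1}=x_k-\gamma\frac{\Delta_k}{\|d_k\|^2}d_k,\qquad d_k=g_k+\beta_kd_{k-1},\qquad \beta_k=\lambda\frac{\max\{0,-g_k^Td_{k-1}\}}{\|d_{k-1}\|^2}, \tag{2}$$

where $\Delta_k=f(x_k)-\bar f$, $g_k\in\partial f(x_k)$, $d_1=g_1$, and $\lambda\in[0,2)$ and $\gamma>0$ are fixed. The run ends if $d_k=0$.

Take $\gamma=1$. Let $E_\lambda(\rho)$ be the supremum of the record error divided by $LR$, over all dimensions, all instances with $\delta=\rho LR$, and all choices of subgradients. There are three cases.

*Case 1.* If $0\le\lambda<1/2$, then $E_\lambda(\rho)=\rho/(1-2\lambda)$ for all sufficiently small $\rho$.

*Case 2.* If $\lambda=1/2$, then $\frac15\rho^{1/3}\le E_\lambda(\rho)\le(4\rho)^{1/3}+2\rho$ for $\rho\le1/8$.

*Case 3.* If $1/2<\lambda<2$, then $E_\lambda(\rho)=\Theta\big(1/\sqrt{\ln(1/\rho)}\big)$ as $\rho\to0$, with constants depending on $\lambda$. Moreover,

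$$E_1(\rho)=\frac{c_1+o(1)}{\sqrt{\ln(1/\rho)}},\qquad c_1^2=\max_{q>0}\frac{\ln q}{1+q^2},\qquad c_1=0.373\ldots$$

Case 3 contains both the choice $\lambda=1$ of [2] and the value $\lambda=1.5$ recommended in [3]. In this case, a guarantee of relative accuracy $\varepsilon$ requires $f^*$ to be known to about $\varepsilon^{-2}$ digits, up to a constant factor. The optimal relaxation method is still more sensitive. It is remarked in [2, Section 4] that this method satisfies (1). We show that its record error can exceed $LR/21$ for arbitrarily small $\rho$.

The closest earlier results concern other regimes. Allen et al. [1] and Kim, Ahn and Cho [7] treat inexact targets without deflection. For the undeflected step, Orabona and D'Orazio [11] show instability near the minimizer, and Lee [8] shows that projection onto constraints can improve (1). D'Antonio and Frangioni [4] give error bounds for deflected relaxation steps in which the weight of the new subgradient stays bounded away from zero. In our examples for Case 3 this weight tends to zero geometrically. Level methods [9] adjust the target during the run, and the convergence theory of the Polyak minorant method [5] assumes the exact value $f^*$. We know of no earlier worst-case analysis of (2) with $\lambda>0$, $\gamma=1$ and a fixed underestimate.

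Section 2 contains the upper bounds and Section 3 the matching examples. Section 4 treats the optimal relaxation method and its repair.

We let $x^*$ be a minimizer with $\|x_1-x^*\|\le R$. For (2) we write

$$u_k=\frac{d_k}{\|d_k\|},\qquad t_k=\frac{\gamma\Delta_k}{\|d_k\|},\qquad q_k=\frac{\beta_k\|d_{k-1}\|}{\|d_k\|},\qquad e_k=u_k^T(x^*-x_{k+1}),$$

with $q_1=e_0=0$. Thus $x_{k+1}=x_k-t_ku_k$, and $e_k$ is the signed distance by which the step has overshot $x^*$.

## 2. Convergence

The first lemma shows that an overshoot is passed on to the next iteration with the factor $q_k$.

**Lemma 2.1.** *Let $\eta_k=1-(f(x_k)-f^*)/(\gamma\Delta_k)$. As long as the directions are nonzero,*

$$\sum_{k=1}^N(t_k^2-2t_ke_k)\le R^2, \tag{3}$$

$$e_k\le\eta_kt_k+q_ke_{k-1}. \tag{4}$$

*Furthermore, $|1-\lambda|q_k\le\lambda$ and $\|d_k\|\le\|g_k\|$. If $\lambda>0$ and $a=(2-\lambda)/\lambda$, then*

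$$\|g_k\|^2=(1+aq_k^2)\|d_k\|^2. \tag{5}$$

**Proof.** Since $x_k=x_{k+1}+t_ku_k$, we have $\|x_k-x^*\|^2=\|x_{k+1}-x^*\|^2+t_k^2-2t_ke_k$. Summation gives (3).

The subgradient inequality gives, whether or not $d_k$ vanishes,

$$d_k^T(x^*-x_k)\le-(f(x_k)-f^*)+\beta_k\|d_{k-1}\|e_{k-1}. \tag{6}$$

Adding $\gamma\Delta_k$ and dividing by $\|d_k\|$ gives (4).

The remaining statements are trivial if $\beta_k=0$. Otherwise $g_k^Tu_{k-1}=-\beta_k\|d_{k-1}\|/\lambda$, so that $u_k^Tu_{k-1}=q_k(\lambda-1)/\lambda$. This bounds $q_k$. Squaring $g_k=\|d_k\|(u_k-q_ku_{k-1})$ gives (5). □

We will also use that $\|d_k\|\ge|1-\lambda|\,\|g_k\|$, which follows directly from (2). Hence, for $\lambda\ne1$, a run can end only at a minimizer.

The next theorem describes a region in which the error is linear in $\delta$. For $\lambda=0$ it reduces to the known bound $\gamma\delta/(2-\gamma)$.

**Theorem 2.2.** *Let $\Gamma=\max\{1,2-2\lambda\}$ and $0<\gamma<\Gamma$. Then the record error of (2) is at most $\gamma\delta/(\Gamma-\gamma)$.*

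**Proof.** Suppose that $f(x_k)-f^*\ge\varepsilon>\gamma\delta/(\Gamma-\gamma)$ throughout the run. Then

$$\eta_k\le\eta:=1-\frac{\varepsilon}{\gamma(\varepsilon+\delta)}<1-\frac1\Gamma,\qquad t_k\ge\frac{\gamma\varepsilon}{L}.$$

If $\lambda\ge1/2$, then $\eta<0$. By induction, (6) gives $d_k\ne0$ and (4) gives $e_k\le0$. So the run is infinite, and (3) gives $\sum t_k^2\le R^2$. This contradicts the lower bound on $t_k$.

If $\lambda<1/2$, the run is infinite and $q_k\le m:=\lambda/(1-\lambda)<1$. Note that $1-1/\Gamma=(1-m)/2$. Let $t$ and $e^+$ be the vectors with components $t_k$ and $\max\{e_k,0\}$, $k\le N$, and let $\eta^+=\max\{\eta,0\}$. From (4) we get $\|e^+\|\le\eta^+\|t\|+m\|e^+\|$. Hence (3) gives

$$\Big(1-\frac{2\eta^+}{1-m}\Big)\|t\|^2\le R^2 .$$

The first factor is positive, and we reach a contradiction as $N\to\infty$. □

With $\gamma=1$, this is the upper bound of Case 1. For $\lambda\ge1/2$, the value $\gamma=1$ lies on the boundary of the region.

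From now on $\gamma=1$, so that $\eta_k=\delta/\Delta_k$. In the next two proofs we rescale $x$ and $f$ so that $L=R=1$ and $\delta=\rho$. If $f(x_k)-f^*\ge\varepsilon$, then $\eta_k\le\rho/\varepsilon$ and $t_k\ge\varepsilon$.

**Theorem 2.3.** $E_{1/2}(\rho)\le(4\rho)^{1/3}+2\rho$.

**Proof.** Let the record error be $\varepsilon>2\rho$, and put $\eta=\rho/\varepsilon$. The run is infinite and $q_k\le1$, so (4) gives $e_k\le\eta\sum_{j\le k}t_j$. Therefore

$$2\sum_{k\le N}t_ke_k\le\eta\Big[\Big(\sum_{k\le N}t_k\Big)^2+\sum_{k\le N}t_k^2\Big]\le\eta(N+1)\sum_{k\le N}t_k^2 .$$

Take $N=\lfloor1/(2\eta)\rfloor$. Then $1-\eta(N+1)\ge\frac12-\eta$ and $N\ge(\frac12-\eta)/\eta$. Now (3) gives $(\frac12-\eta)^2\varepsilon^2\le\eta$, that is, $\varepsilon(\varepsilon-2\rho)^2\le4\rho$. □

For $\lambda>1/2$ the overshoot can grow geometrically. However, (5) shows that a large factor $q_k$ forces a long step, and (3) limits the number of long steps.

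**Theorem 2.4.** *Let $1/2<\lambda<2$ and $c_\lambda^2=\max_{q>0}\ln q/(1+aq^2)$. Then*

$$\limsup_{\rho\to0}E_\lambda(\rho)\sqrt{\ln(1/\rho)}\le c_\lambda .$$

**Proof.** Fix $\sigma>1$, and choose $\theta\in(0,1/2)$ with $S:=1/(1-2\theta)<\sigma$. Put

$$\varepsilon^2=\frac{\sigma c_\lambda^2}{\ln(1/\rho)},\qquad B=\frac{\rho S}{\varepsilon^2}\exp\Big(\frac{c_\lambda^2S}{\varepsilon^2}\Big)=\frac{S\rho^{1-S/\sigma}}{\varepsilon^2}.$$

For small $\rho$ we have $2B<\varepsilon$ and $\rho+B/\sqrt a\le\theta\varepsilon$.

Suppose that $f(x_k)-f^*\ge\varepsilon$ throughout a run. By (5), $t_k^2\ge\varepsilon^2(1+aq_k^2)$ whenever $d_k\ne0$. Hence

$$q_k\le\exp(c_\lambda^2t_k^2/\varepsilon^2),\qquad q_k\le t_k/(\varepsilon\sqrt a). \tag{7}$$

We show by induction that $d_k\ne0$ and $e_k\le\theta t_k$. If this holds for all smaller indices, then $\sum_{j<k}t_j^2\le S$ by (3). Using (4), $t_j\le t_j^2/\varepsilon$ and the first part of (7), we get

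$$e_{k-1}\le\frac\rho\varepsilon\sum_{j<k}t_j\prod_{j<i<k}q_i\le B .$$

Since $\beta_k\|d_{k-1}\|\le2$, the right-hand side of (6) is at most $-\varepsilon+2B<0$. Thus $d_k\ne0$. By (4) and the second part of (7),

$$e_k\le(\rho+B/\sqrt a)\,t_k/\varepsilon\le\theta t_k .$$

So the run is infinite and $\sum t_k^2\le S$, which contradicts $t_k\ge\varepsilon$. Hence $E_\lambda(\rho)\le\varepsilon$ for small $\rho$. Let $\sigma\downarrow1$. □

## 3. Sharpness of the bounds

All runs in this section are infinite, and all functions are maxima of finitely many affine functions.

### 3.1. Weak deflection

**Theorem 3.1.** *The lower bounds of Cases 1 and 2 are attained in the plane.*

**Proof.** We take $L=R=1$, $f^*=0$ and $\bar f=-\rho$. For $\lambda=0$ and $f(y,z)=|y|$, the method alternates between $(\pm\rho,0)$. For $0<\lambda\le1/2$, let

$$f(y,z)=\max\{|y|,\ \kappa(y\cos\varphi+z\sin\varphi)\},\qquad x_1=(0,Z),$$

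with $\kappa,Z\in(0,1]$ and $0<\varphi\le\pi/4$. Write $x_k=(y_k,z_k)$. The first step has direction $u_1=(\cos\varphi,\sin\varphi)$ and length $t_1=Z\sin\varphi+\rho/\kappa$. Hence $y_2=-t_1\cos\varphi$ and $z_2\le Z\cos^2\varphi$.

Let $\sigma_k$ be the square of the second component of $u_k$. Suppose that $k\ge2$, that $z_k\le z_2$, and that

$$u_{k-1}=(-sc,\sqrt{\sigma_{k-1}}),\qquad s=\operatorname{sign}y_k,\qquad c=\sqrt{1-\sigma_{k-1}}>0.$$

Suppose also that

$$(1-\kappa)|y_k|\ge\kappa Z\sin\varphi\cos^2\varphi . \tag{8}$$

Then $f(x_k)=|y_k|$, and we may take $g_k=(s,0)$. This gives $d_k=(s(1-\lambda c^2),\lambda c\sqrt{\sigma_{k-1}})$, and therefore

$$y_{k+1}=-s(m_k\Delta_k+\rho),\qquad m_k=\frac{\lambda(1-\lambda)c^2}{1-\lambda(2-\lambda)c^2},\qquad \sigma_k=q_k^2\sigma_{k-1}\le\sigma_{k-1}.$$

The assumptions on $z_k$ and $u_{k-1}$ thus reproduce themselves. As long as (8) holds, we have $\Delta_k=|y_k|+\rho$ and

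$$\Delta_{k+1}=m_k\Delta_k+2\rho . \tag{9}$$

It remains to choose the parameters so that the solution of (9) satisfies (8).

Let $\lambda=1/2$. Take $Z=1$, $\kappa=1/5$ and $\sin\varphi=\rho^{1/3}\le1/2$. Here

$$m_k=\frac{1-\sigma_{k-1}}{1+3\sigma_{k-1}}\ge1-4\rho^{2/3}.$$

Since $\Delta_2\ge\rho^{1/3}/2$, (9) gives $\Delta_k\ge\rho^{1/3}/2$ for all $k\ge2$. Hence $|y_k|\ge\rho^{1/3}/4$, and (8) holds. Finally, $f(x_1)=\rho^{1/3}/5$.

Let $\lambda<1/2$. Put $m=\lambda/(1-\lambda)$, $\varepsilon=\rho/(1-2\lambda)$ and $\Delta^*=2\rho/(1-m)=\varepsilon+\rho$. Take $\varphi=\pi/4$ and $Z=\sqrt2\,\varepsilon/\kappa$, so that $f(x_1)=\varepsilon$.

The numbers $m_k>0$ depend only on $\lambda$. Since $q_k\le m$, we have $\sigma_k=O(m^{2k})$, and so $0\le m-m_k=O(m^{2k})$. Consequently $M_k=m_2\cdots m_k$ is bounded below by a positive multiple of $m^k$, and

$$A=\sum_{k\ge2}(m-m_k)/M_k<\infty .$$

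From (9),

$$\frac{\Delta_{k+1}-\Delta^*}{M_k}=\Delta_2-\Delta^*-\Delta^*\sum_{j=2}^k\frac{m-m_j}{M_j}.$$

Since $\Delta_2\ge\rho/(\sqrt2\kappa)$, some $\kappa\le1/2$ depending only on $\lambda$ gives $\Delta_2\ge(1+A)\Delta^*$. Then $|y_k|\ge\varepsilon$ for all $k\ge2$, and (8) holds. For small $\rho$ we also have $Z\le1$. □

### 3.2. Strong deflection

We now prescribe the directions first and fit a function to them. The use of a symmetric cycle is in the spirit of the heavy-ball counterexamples in [6]. In this and the next subsection, $\bar f=0$, $f^*=\delta$ and $x^*=0$.

**Lemma 3.2.** *Let $\lambda,\kappa,q>0$, and let $u,u'$ be unit vectors with $u^Tu'=q(\lambda-1)/\lambda$. If $u_{k-1}=u'$ and $g_k=\kappa(u-qu')$, then $d_k=\kappa u$.*

**Proof.** We have $g_k^Tu'=-\kappa q/\lambda<0$, so $\beta_kd_{k-1}=\kappa qu'$. □

**Theorem 3.3.** *Let $1/2<\lambda<2$. There is a $K$ such that, for all small $\rho$, some instance in $\mathbb R^5$ with at most nine affine pieces has $\delta=\rho LR$, record error at least $LR/(K\sqrt{\ln(1/\rho)})$, and $f(x_k)\to\infty$.*

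**Proof.** We construct an orbit that first decays slowly and then grows, and we then lead the method onto it. Sequences listed by six values are $6$-periodic, and the list begins at index $0$.

*Constants.* For $q\ge1$, put $p=q(\lambda-1)/\lambda$ and $r_0=(1,p,-p,-1,-p,p)$. Fix $q>1$ so close to $1$ that $-1<p<1/2$, $pq<1$, and

$$|q^2r_0(m+1)+q\,r_0(m+2)+r_0(m+3)|<q^3+1\quad\text{for all }m. \tag{10}$$

This is possible, since for $q=1$ the left-hand side is $1$ or $|1+2p|$. Put

$$\bar P=\max\{1+p-q,\ 1-q(1+p),\ -q,\ -p,\ pq\}\in[0,1).$$

Fix $\theta$ and $\theta_1$ with $(1+\bar P)/2<\theta<\theta_1<1$. For a large integer $N$, let

$$\zeta=\theta_1^{1/N},\qquad \mu=q^{-N},\qquad \tau=\frac{1-\zeta}{\zeta}\big(\zeta^2-p(1-\zeta)\big)>0 .$$

Limits below refer to $N\to\infty$. Note that $1-\zeta$ is of order $1/N$ and that $\tau\to0$.

*Directions.* Let $r=(1,p,\tau-p,\tau-1,\tau-p,p)$. The $6\times6$ circulant matrix $(r(i-j))$ has the eigenvalues $3\tau$, $2-4p+\tau$, $2+2p-2\tau$ (twice) and $0$ (twice). It is therefore the Gram matrix of a $6$-periodic sequence of unit vectors $v_j$ spanning $\mathbb R^4$. There is an orthogonal map $T$ with $Tv_j=v_{j+1}$.

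For $s\in\{\zeta,q\}$, put $\xi_s=(I-sT)^{-1}v_0$ and $h_s(m)=v_m^T\xi_s$. Then

$$h_s(m)-s\,h_s(m-1)=r(m). \tag{11}$$

By (11) and periodicity, $h_q(m)=-\sum_{j\ge1}q^{-j}r(m+j)$. Since $r\to r_0$ and $r_0(m+3)=-r_0(m)$, (10) shows that $\max_m|h_q(m)|$ tends to a limit less than $1$. Similarly,

$$(1-\zeta^6)h_\zeta(-1)=\sum_{j=0}^5\zeta^jr(j+1)=(1-\zeta^3)\Big[p(1-\zeta)+\frac{\tau\zeta}{1-\zeta}-\zeta^2\Big]=0 .$$

Hence (11) gives

$$h_\zeta(0)=1,\quad h_\zeta(1)=\zeta+p,\quad h_\zeta(2)=\zeta-\frac{p(1-\zeta)}\zeta,\quad h_\zeta\to(1,1+p,1,0,-p,0). \tag{12}$$

Squaring $\xi_\zeta=v_0+\zeta T\xi_\zeta$ and using $h_\zeta(-1)=0$, we get $\|\xi_\zeta\|^2=1/(1-\zeta^2)=O(N)$. Also $\|\xi_q\|\le1/(q-1)$.

*The orbit.* For $k\ge0$, define

$$y_k=T^k(\zeta^k\xi_\zeta+\mu q^k\xi_q),\qquad s_k=\zeta^k+\mu q^k .$$

Then $y_{k+1}=y_k-s_kv_k$. Considering $k\le N$ and $k\ge N$ separately shows that $s_k\ge\theta_1$. Clearly $s_k\to\infty$ as $k\to\infty$.

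Let $a_j=v_j-qv_{j-1}$ and $F(x)=\max_ja_j^Tx$. By (11),

$$a_{k+m}^Ty_k=\zeta^kP(m)+\mu q^kr(m),\qquad P(m)=h_\zeta(m)-q\,h_\zeta(m-1).$$

Here $P(0)=r(0)=1$ and $r(m)\le1$. By (12), $P(1),\dots,P(5)$ tend to the five numbers that define $\bar P$. So, for large $N$,

$$F(y_k)=a_k^Ty_k=s_k .$$

By Lemma 3.2, if the method arrives at $y_k$ with direction $v_{k-1}$ and receives the value $s_k$ and the subgradient $a_k$, it moves to $y_{k+1}$ with direction $v_k$.

Put $e=-v_0^Ty_1=\mu(1-h_q(0))\in(0,2\mu)$, and let $\delta\in[4\mu,1/4]$. We will use the identity

$$v_0^Ty_k=\zeta^kh_\zeta(-k)+\mu q^kh_q(-k). \tag{13}$$

*Entry for $\lambda\le1$.* Let $x_1=y_0$, $\ell(x)=v_0^Tx+e$ and $f=\max\{\delta,F,\ell\}$. Then $f^*=f(0)=\delta$ and $\ell(y_0)=s_0$.

We check that $\ell(y_k)\le s_k$ for all $k$. If $6\mid k$, then (13) gives $s_k-v_0^Ty_k=q^ke\ge e$. Otherwise we use $-1<p\le0$. By (12), there is a constant $c>0$ such that $h_\zeta(-k)$ and $h_q(-k)$ are both at most $1-c/N$. Hence $s_k-v_0^Ty_k\ge c\theta_1/N\ge e$ for large $N$.

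With $g_1=v_0$, the method therefore generates $y_0,y_1,y_2,\dots$, and $f(y_k)=s_k$.

*Entry for $\lambda>1$.* Add a fifth coordinate with unit vector $b$, and let $F$ ignore it. Put

$$p'=\sqrt{(\lambda-1)/\lambda},\qquad u=p'v_0+\sqrt{1-p'^2}\,b,\qquad \bar y=(y_0+y_1)/2 .$$

Let $x_2=\bar y+\omega b$, where $\omega$ is chosen so that $u^Tx_2=0$. Since $v_0^T\bar y=s_0/2-e$, we have $\omega=O(1)$. Let $x_1=x_2+s_0u/(2p')$. Its component in $\mathbb R^4$ is $y_0$. Define

$$\ell_1(x)=2p'u^Tx,\qquad \ell_2(x)=\theta s_0+2\theta(v_0-u/p')^T(x-x_2),\qquad f=\max\{\delta,F,\ell_1,\ell_2\}.$$

The gradient of $\ell_2$ is a negative multiple of $b$. Since $\ell_1(0)=0$ and $\ell_2(0)=2\theta e\le\delta$, again $f^*=f(0)=\delta$.

At $x_1$ we have $\ell_1=F=s_0>\ell_2$. The gradient of $\ell_1$ takes the method to $x_2$.

At $x_2$ we have $\ell_1=0$ and $\ell_2=\theta s_0$. No index $j$ is congruent to both $0$ and $1$ modulo $6$, so $F(\bar y)\le(1+\bar P)/2+o(1)<\theta s_0$. Thus $\ell_2$ is active. Lemma 3.2, applied with $1/p'$ in place of $q$, gives $d_2=2\theta v_0$. Hence $x_3=y_1+\omega b$.

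At the points $y_k+\omega b$, $k\ge1$, we have $\ell_2=\theta s_0\le\theta_1\le s_k$ and $\ell_1=2p'^2v_0^T(y_k-\bar y)$. By (12) and (13),

$$v_0^T(y_k-\bar y)\le s_k+p-\tfrac12+o(1)\le s_k,$$

uniformly in $k$. Since $2p'^2<1$, the piece $F$ is active at all these points, and the method follows the orbit.

*Conclusion.* In both cases $f(x_k)\ge1/2$ for all $k$, so the record error is at least $1/4$. We may take $L=C$ and $R=C\sqrt N$, where $C\ge1$ depends only on $\lambda$. Given a small $\rho$, let $N=\lceil\ln(4/\rho)/\ln q\rceil$ and $\delta=\rho LR$. Then $4\mu\le\delta\le1/4$, and the record error is at least $LR/(4C^2\sqrt N)$. □

### 3.3. The one-step optimal choice

For $\lambda=1$ we can match the constant of Theorem 2.4. The example begins like the classical coordinate-by-coordinate lower bound [10, Section 3.2.1], with an overshoot that is multiplied by $q$ at every step.

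**Theorem 3.4.** $\lim_{\rho\to0}E_1(\rho)\sqrt{\ln(1/\rho)}=c_1$.

**Proof.** Fix $q>1$ and $N\ge3$. Let $u_1,\dots,u_{N+1}$ be the standard basis of $\mathbb R^{N+1}$, and put $u_k=-u_{k-2}$ for $k\ge N+2$. Define

$$e_k=\frac{q^{k-N+2}}{1+q^2},\qquad t_k=\max\{1,q^{k-N}\},$$

$$x_1=\sum_{k=1}^N(1-e_k)u_k+e_{N-1}u_{N+1},\qquad x_{k+1}=x_k-t_ku_k .$$

We show that these are the quantities of an actual run. For $k\ge N$ we have $t_k=e_k+e_{k-2}$. It follows by induction that $u_k^Tx_{k+1}=-e_k$ for all $k$, and that $u_k^Tx_k=e_{k-2}$ for $k\ge N$.

Let $\ell_1(x)=u_1^Tx+e_1$, and $\ell_k(x)=(u_k-qu_{k-1})^Tx$ for $k\ge2$. Then $\ell_k(x_k)=t_k$ for all $k$, and $\ell_{k+2}=-\ell_k$ for $k\ge N+1$. For $e_1\le\delta<1$, put

$$f=\max\{\delta,\ell_1,\dots,\ell_{N+4}\}.$$

Then $f^*=f(0)=\delta$. We claim that $f(x_j)=t_j$.

Let $j\le N$. Then $\ell_k(x_j)=0$ for $k<j$, and $\ell_k(x_j)=1-q$ for $j<k\le N$. The last two coordinates of $x_j$ are $e_{N-2}$ and $e_{N-1}$. So $\ell_{N+1},\dots,\ell_{N+4}$ take the values $0,-1,0,1$.

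Let $j>N$. Then $\ell_k(x_j)=0$ for $k<N$. The last four pieces are $\pm\ell_j$ and $\pm\ell_{j+1}$, and $\ell_{j+1}(x_j)=e_{j-1}-qe_{j-2}=0$. Finally,

$$\ell_N(x_j)=u_N^Tx_j+e_N\le2e_{j-1}\le e_j+e_{j-2}=t_j .$$

This proves the claim. By Lemma 3.2, the choice $g_k=\nabla\ell_k$ generates the points $x_k$. The record error is $1-\delta$, and we may take $L=\sqrt{1+q^2}$ and $R=\sqrt{N+1}$.

Given a small $\rho$, let $N=1+\lceil\ln(1/\rho)/\ln q\rceil$ and $\delta=\rho LR$. Then $e_1\le\rho\le\delta$ and $\delta\to0$. Hence

$$\liminf_{\rho\to0}E_1(\rho)\sqrt{\ln(1/\rho)}\ge\sqrt{\frac{\ln q}{1+q^2}} .$$

Maximize over $q$ and apply Theorem 2.4. □

The effect is visible at ordinary scales. With $q=2$ and $N=50$, the example admits $\delta=10^{-16}LR$, and every iterate has error greater than $0.06\,LR$.

## 4. The optimal relaxation method

Let $\ell_i(x)=f(x_i)+g_i^T(x-x_i)$. With the target $\bar f$, the optimal relaxation method takes $x_{k+1}$ to be the projection of $x_k$ onto

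$$\{x:\ell_i(x)\le\bar f,\ i\le k\}.$$

If this set becomes empty, the user at least learns that the target is too low. In the following example that never happens.

**Proposition 4.1.** *For every $\delta\in(0,1/4)$ there is an instance in $\mathbb R^3$, with $L=\sqrt2$ and $R=\sqrt{13}$, for which all projections exist and the record error is at least $1/2-\delta>LR/21$.*

**Proof.** Let $\bar f=0$, $x_1=(3,2,0)$ and

$$f(a,b,c)=\max\Big\{\delta,\ a,\ \frac{a+b}2,\ -a+\delta(1+b),\ \psi(b,c)\Big\},$$

where

$$\psi(b,c)=-b+\frac{\sqrt{1+c^2}-c-1}2 .$$

Then $f^*=f(0)=\delta$. The first three iterates are $(3,2,0)$, $(0,2,0)$ and $(-1,1,0)$, with values $3$, $1$ and $1+2\delta$. They produce the cuts

$$a\le0,\qquad a+b\le0,\qquad \delta(1+b)\le a .$$

These cuts imply $b\le-1$. At all later iterates, therefore, $\psi>1/2$ and $\psi$ is the only active piece. Every linearization of $\psi$ has a negative coefficient of $c$. So any finite number of the cuts is satisfied by $(0,-1,c)$ for large $c$. □

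The criterion of [2] can be amended so that (1) does hold. For $\nu\in\mathbb R^k_+$ and $s\ge0$, put

$$\Phi_k(\nu,s)=2\sum_i\nu_i\big(\ell_i(x_k)-\bar f-s\big)-\Big\|\sum_i\nu_ig_i\Big\|^2 .$$

Since $\ell_i(x^*)\le\bar f+\delta$, the step $x_{k+1}=x_k-\sum_i\nu_ig_i$ satisfies

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\Phi_k(\nu,\delta). \tag{14}$$

Maximizing $\Phi_k(\nu,0)$ is the dual of the projection problem above. We instead solve the convex program

$$\max_{\nu\ge0}\ \Phi_k(\nu,0)\quad\text{s.t.}\quad\Phi_k(\nu,\Delta_k/2)\ge0, \tag{15}$$

and we stop if it has no solution. This program does not involve $\delta$, $L$ or $R$.

**Theorem 4.2.** *If $f(x_k)-f^*>\delta\ge0$, then (15) has a solution, and the resulting step satisfies*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\frac{(f(x_k)-f^*)^2-\delta^2}{\|g_k\|^2}.$$

*Consequently, within $N$ iterations the method finds a point with $f(x_k)-f^*\le\sqrt{\delta^2+L^2R^2/N}$.*

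**Proof.** Here $\Delta_k>2\delta$. By (14), a feasible $\nu$ satisfies

$$0\le\Phi_k(\nu,\Delta_k/2)\le\|x_k-x^*\|^2-(\Delta_k-2\delta)\sum_i\nu_i .$$

So the feasible set is compact. It contains the plain relaxation step, whose only nonzero component is $\nu_k=\Delta_k/\|g_k\|^2$ and whose objective value is $\Delta_k^2/\|g_k\|^2$. Since $\Phi_k$ is affine in $s$, a solution $\nu$ satisfies

$$\Phi_k(\nu,\delta)=\Big(1-\frac{2\delta}{\Delta_k}\Big)\Phi_k(\nu,0)+\frac{2\delta}{\Delta_k}\Phi_k(\nu,\Delta_k/2)\ge\frac{\Delta_k(\Delta_k-2\delta)}{\|g_k\|^2}.$$

The numerator equals $(f(x_k)-f^*)^2-\delta^2$. Insert this in (14) and sum over $k$. □

## 5. Some concluding comments

The one-step optimal parameter $\gamma=1$ is exactly where the linear guarantee is lost. By Theorem 2.2, every fixed $\gamma<1$ gives a record error of at most $\gamma\delta/(1-\gamma)$, for all $\lambda\in[0,2)$. A slightly shortened step is thus a simple precaution when the target comes from a primal heuristic. When several subgradients are stored, (15) serves the same purpose. Its proof works for any subset of the cuts that contains the newest one.

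Our lower bounds are worst-case statements in exact arithmetic. The functions depend on $\rho$, and where several pieces are active we choose the subgradient. We make no claim about typical instances. The example of Theorem 3.4 has dimension of order $\ln(1/\rho)$. We have not determined the sharp constants in fixed dimension, or for $\lambda\ge1/2$ other than $\lambda=1$.
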